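# Sequential Hypothesis Testing Against a Strategic Attacker

Claude

*Autonomous unpublished manuscript*

## Abstract

A defender pays $\varepsilon$ per sample to decide whether data come from a known distribution or from an attacker, who can buy a less conspicuous distribution at a cost. Yasodharan and Loiseau (NeurIPS 2019) analyzed this game at a fixed sample size. They asked whether a defender who chooses when to stop should use a sequential probability ratio test (SPRT). We answer this question for small $\varepsilon$, outside one boundary case.

The answer depends on the drift of Wald's test against the cheapest attack. If the drift is bounded above zero under all attacks that could repay their cost, and the cost is regular, every equilibrium uses an SPRT. If it is negative under one such attack, no equilibrium does, and committing to an SPRT loses a factor that we determine. Every equilibrium nevertheless attains Wald's loss to first order. An explicit critical p-value $\varepsilon^{\hat t}$ sets the price of deterrence: in every equilibrium, the attacker disguises itself with probability $\varepsilon^{1+\hat t+o(1)}$. For costs that grow at least linearly, this is also the defender's excess loss, with or without commitment.

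## 1 Introduction

Detection systems often collect evidence until they are confident enough to act. A network monitor, for example, watches an account and at some point either clears it or raises an alarm. When normal and malicious traffic have known distributions, the optimal rule is Wald's SPRT [17, 18]. An attacker, however, chooses what its traffic looks like. Imitating a normal user is expensive, so the attacker does it only if the chance of being cleared justifies the expense. The alternative hypothesis therefore depends on the test.

Yasodharan and Loiseau [19] modeled this interaction as a nonzero-sum game with a fixed number of samples. They left open the version in which the defender chooses the sample size, writing that "an important question is to understand whether the optimal strategy of the classifier is to use a standard sequential probability ratio test."

We approach this question through an idea of Hossain, Chen and Chen [11]. In their model of drug approval, there is a *critical p-value* at which ineffective products stop being worth submitting. It depends on neither the prior nor the error weights, and it organizes the regulator's whole problem. We identify the corresponding p-value at which disguises stop paying, and show that it also governs Nash equilibria, where the defender commits to nothing. Our contributions are as follows.

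1. **Optimality of the SPRT:** We give a drift criterion that decides whether equilibrium tests are SPRTs (Theorem 4.4). Both directions concern all exact equilibria. We also find the first-order loss of the best SPRT (Theorem 4.3).
2. **The Price of Deterrence:** Every equilibrium has the first-order loss of a defender who knows the attack. We determine the exact exponent of the probability of a disguise and, for regular costs, of the excess loss (Theorem 4.2).
3. **A Simple Optimal Repair:** For costs that grow at least linearly, adding one goodness-of-fit check to Wald's test attains this exponent. No commitment improves on it (Theorem 4.1).

**Additional Related Works:** The closest work is by Zhang and Zou [20]. They formulate a sequential game with a costly choice of distribution and exhibit one strategy pair that is an equilibrium asymptotically. Pan, Li and Tan [14] also study asymptotic equilibria, with several hypotheses. Exhibiting such a pair does not determine the form of exact equilibria. Worst-case and distortion-limited adversaries are treated in [3, 6], and sequentially in [13].

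Our estimates build on the small-cost theory of Bayes sequential tests [7, 12, 15]. In particular, the stopping zones of Lemma 2.1 follow Schwarz [15]. The behavior of an SPRT under a mismatched distribution is classical [17, 5], and our goodness-of-fit statistic is Hoeffding's [10]. Tests designed to make unwanted behavior unprofitable appear in [16, 4, 8]. The principle that rare violations keep an inspector inspecting is familiar from inspection games [2].

## 2 Model

**Preliminaries:** Samples $X_1,X_2,\dots$ lie in an alphabet $\mathcal X$ of finite size $d$. A normal user draws them i.i.d. from $p$. An attacker chooses $q\in Q$, pays $c(q)$, and draws them i.i.d. from $q$. Throughout, we make the first three assumptions of [19]:

- **(A1)** $Q$ is closed and $p\notin Q$.
- **(A2)** $p$ and every $q\in Q$ are strictly positive.
- **(A3)** $c$ is continuous and has a unique minimizer $q^*$.

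We normalize $c(q^*)=0$. Write $\|\cdot\|$ for the $\ell_1$ norm and $D$ for relative entropy. The cost is *sharp* if $c(q)\ge c_1\|q-q^*\|$ for some $c_1>0$, as it always is when $Q$ is finite. It is *regular* if it is sharp, or if $Q$ is convex and $c$ is strongly convex.

Each sample costs the defender $\varepsilon$, and $L=\log(1/\varepsilon)$. All limits are as $\varepsilon\to0$, and statements about equilibria hold uniformly over equilibria.

**Sequential Testing:** After each history, a test $\varphi$ chooses, possibly at random, to *accept*, raise an *alarm*, or *continue*. We identify tests that agree on all histories they reach. Let $N$ be the number of samples taken and $\hat\mu_k$ the empirical distribution of the first $k$. Define
$$S_k^q=\sum_{i\le k}\log\frac{q(X_i)}{p(X_i)},\qquad S_k=S_k^{q^*},\qquad G_k=kD(\hat\mu_k\|p).$$
Then $S_k^q\le G_k$ for every $q$. The *drift* of $S_k$ under a distribution $\nu$ is
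$$m(\nu)=\mathbb E_\nu\log(q^*/p)=D(\nu\|p)-D(\nu\|q^*).$$

**Definition 2.1 (SPRT).** An SPRT is given by a nonzero $g:\mathcal X\to\mathbb R$ and thresholds $a,b>0$. With $T_k=\sum_{i\le k}g(X_i)$, it continues while $-a<T_k<b$, accepts if $T_k<-a$, and alarms if $T_k>b$. On a threshold it may continue or take the corresponding decision.

This covers the likelihood ratio of $p$ against any strictly positive alternative, whether or not it lies in $Q$.

**Game Theoretic Model:** The sequential game is not formalized in [19]. We keep both of their payoffs and add Wald's sampling cost to the defender's.

**Definition 2.2 (Sequential Testing Game).** Let $\mathrm{Pass}(\varphi,q)=P_q(\text{accept})$ and $\mathrm{FP}(\varphi)=P_p(\text{alarm})$. For a fixed $\gamma>0$, the attacker's utility and the defender's loss are
$$u(\varphi,q)=\mathrm{Pass}(\varphi,q)-c(q),$$
$$\mathcal L(\varphi,q)=\gamma\big(\mathrm{FP}(\varphi)+\varepsilon\,\mathbb E_pN\big)+\mathrm{Pass}(\varphi,q)+\varepsilon\,\mathbb E_qN.$$
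For a distribution $\sigma$ on $Q$, let $\mathcal L(\varphi,\sigma)=\int\mathcal L(\varphi,q)\,d\sigma$. A *best response* to $\varphi$ is a maximizer of $u(\varphi,\cdot)$. The pair $(\varphi,\sigma)$ is an *equilibrium* if $\varphi$ minimizes $\mathcal L(\cdot,\sigma)$ and $\sigma$ is carried by best responses.

**Proposition 2.1.** *An equilibrium exists for every $\varepsilon>0$.*

We often use an auxiliary test $\chi$. It takes $n_\varepsilon=O(L)$ fresh samples and alarms if their empirical distribution is at distance at least $\frac12\mathrm{dist}(p,Q)$ from $p$. By Hoeffding's inequality, we can choose $n_\varepsilon$ so that $\chi$ errs with probability at most $\varepsilon$ under $p$ and under every $q\in Q$.

**Lemma 2.1.** *There is a constant $K$ such that the following holds for small $\varepsilon$. Let $\varphi$ minimize $\mathcal L(\cdot,\sigma)$, and let $\Lambda_k=\int e^{S_k^q}d\sigma$. Then $\mathcal L(\varphi,\sigma)\le K\varepsilon L$, and $\varphi$*

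- *accepts only if $\Lambda_k\le K\varepsilon L$;*
- *alarms only if $\Lambda_k\ge 1/(K\varepsilon L)$;*
- *continues only if $\varepsilon/K\le\Lambda_k\le K/\varepsilon$.*

*If $\sigma$ is a point mass at $q$, then $\varphi$ is an SPRT with $g=\log(q/p)$.*

Both proofs are in Appendix B. In the last case we call $\varphi$ *Wald's test for $q$* and write $W(q)$ for its loss. Our benchmark is the classical expansion
$$W:=W(q^*)=(H^*+o(1))\,\varepsilon L,\qquad H^*=\frac{\gamma}{D(p\|q^*)}+\frac1{D(q^*\|p)}.$$

## 3 Attacker Best Response

Being accepted is worth one unit to the attacker, which limits the attacks that the defender has to consider.

**Definition 3.1 (Participation Set).** The participation set is $A=\{q\in Q:c(q)<1\}$. Its closure is $\bar A$.

**Lemma 3.1.** *If $q'$ is a best response to a test $\varphi$, then $q'\in A$ and, for all $q\in Q$,*
$$c(q')\le\mathrm{Pass}(\varphi,q')-\mathrm{Pass}(\varphi,q^*),\qquad \mathrm{Pass}(\varphi,q)\le c(q)+\mathrm{Pass}(\varphi,q').$$
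*In equilibrium, $\mathrm{Pass}(\varphi,q)\le c(q)+K\varepsilon L$ for all $q\in Q$, and every fixed neighborhood of $q^*$ has $\sigma$-probability $1-o(1)$.*

*Proof.* The two inequalities compare $q'$ with $q^*$ and with $q$. If $\mathrm{Pass}(\varphi,q')=0$, then $c(q')=0$. Otherwise $\mathrm{Pass}(\varphi,q^*)>0$ by (A2), so $c(q')<1$. In equilibrium, integrate both inequalities over $q'\sim\sigma$ and use Lemma 2.1. The first gives $\int c\,d\sigma\le K\varepsilon L$, and (A3) then gives the concentration. ∎

For each fixed $\tau>0$, concentration implies $\Lambda_k\ge\frac12e^{S_k-\tau k}$ once $\varepsilon$ is small. An equilibrium test therefore accepts at time $k$ only if
$$S_k-\tau k\le -L+\sqrt L.\tag{1}$$

Call a family of tests *flat on $F$* if $\sum_k(1+k)^2\sup_{\nu\in F}P_\nu(\text{accept at time }k)\to0$.

**Lemma 3.2.** *Let $F$ be a compact convex set of strictly positive distributions. For tests that are flat on $F$, the pass probability and its first two derivatives along unit directions in $F$ tend to zero uniformly. If $m>0$ on $F$, then equilibrium tests and Wald's test for $q^*$ are flat on $F$.*

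The proof is in Appendix B.

Since $m(q^*)>0$, we can fix a closed ball $U$ of strictly positive distributions, centered at $q^*$, on which $m>0$. We call attacks outside $U$ *disguises*. Fix $\delta>0$ such that every disguise costs at least $\delta$, and write $w=\sigma(Q\setminus U)$.

**Proposition 3.1.** *In equilibrium, all best responses in $U$ lie within $o(1)$ of $q^*$. Moreover, for small $\varepsilon$:*

*(a) If $c$ is regular, there is exactly one best response $q_\varepsilon$ in $U$. If $c$ is sharp, $q_\varepsilon=q^*$.*

*(b) If $m>0$ on $\bar A$, then $w=0$.*

*Proof.* By Lemmas 3.1 and 3.2, a best response $q'\in U$ has $c(q')=o(1)$, so it tends to $q^*$. One exists because $\sigma(U)>0$. If $c$ is sharp, then
$$c_1\|q'-q^*\|\le\mathrm{Pass}(\varphi,q')-\mathrm{Pass}(\varphi,q^*)\le o(1)\|q'-q^*\|,$$
so $q'=q^*$. In the strongly convex case, the bound on second derivatives makes $u(\varphi,\cdot)$ strictly concave on $Q\cap U$.

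For (b), apply Lemma 3.2 to the convex hull of $\bar A$. Every best response then has cost $o(1)<\delta$. ∎

## 4 Defender Equilibrium and Loss Dynamics

Suppose that $q\in A$ has $m(q)<0$. Under $q$, Wald's test for $q^*$ accepts after about $L/|m(q)|$ samples, so the disguise pays. Yet the accepted data fit $p$ badly, since by then $G_k\approx L\,D(q\|p)/|m(q)|$. The method of types gives
$$P_p(G_k\ge y)\le(k+1)^de^{-y},\tag{2}$$
so $e^{-G_k}$ is a goodness-of-fit p-value up to a polynomial factor. The critical p-value is the largest one that a profitable disguise typically produces.

**Definition 4.1 (Critical p-value).** Let
$$\hat t=\inf\left\{\frac{D(q\|p)}{D(q\|q^*)-D(q\|p)}:\ q\in A,\ m(q)<0\right\},$$
with $\inf\emptyset=\infty$. The critical p-value is $\hat\alpha=\varepsilon^{\hat t}$.

By (A1), $\hat t>0$. It does not depend on $\gamma$, and it depends on $c$ only through $q^*$ and $A$. The next lemma describes the two sides of $\hat\alpha$.

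**Lemma 4.1.** *Fix $t>0$.*

*(a) If $t<\hat t$, there is $\tau>0$ such that*
$$\sup_{q\in A}P_q\Big(\exists k:\ S_k-\tau k\le-L+\sqrt L\ \text{ and }\ S_k^q-\tau k\le tL+\sqrt L\Big)\to0.$$

*(b) If $t>\hat t$, there are $q\in A$ and $s,\eta>0$ such that, for $k=\lceil sL\rceil$, the following event has $P_q$-probability $1-o(1)$:*
$$E=\Big\{\max_{j\le k}S_j\le L/2,\quad S_k\le-(1+\eta)L,\quad\max_{j\le k}G_j\le(t-\eta)L\Big\}.$$

*Proof.* (a) Choose $t'\in(t,\hat t)$. For every $q\in A$,
$$D(q\|p)+t'm(q)\ge(1-t'/\hat t)\min_{q'\in Q}D(q'\|p)=:2\mu>0.$$
Set $\tau=\mu/(1+t')$. Under $q$, the walk $Y_k=S_k^q+t'S_k-\mu k$ has uniformly bounded steps and drift at least $\mu$. On the event in question, $Y_k\le-(t'-t)L+(1+t')\sqrt L$ for some $k$. This has probability $o(1)$, uniformly in $q$, by fact (F1) of Appendix B.

(b) Choose $q\in A$ with $m(q)<0$ and $D(q\|p)<t|m(q)|$. Then choose $s$ and $\eta$ with $s|m(q)|>1+\eta$ and $sD(q\|p)<t-\eta$. The claim follows because $S_j/j\to m(q)$ and $G_j/j\to D(q\|p)$ almost surely. ∎

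### 4.1 Loss Under Commitment

The *audited SPRT* $\psi_t$ runs Wald's test for $q^*$. If that test accepts at a time $k$ with $e^{-G_k}\le\varepsilon^t$, then $\psi_t$ *audits*: it runs $\chi$ and follows its decision. Otherwise it follows Wald's decision.

**Theorem 4.1.** *Let $c$ be sharp, fix $t>0$, and let $\varepsilon$ be small.*

*(a) If $t<\hat t$, then $q^*$ is the unique best response to $\psi_t$, and $\mathcal L(\psi_t,q^*)\le W+\varepsilon^{1+t-o(1)}$.*

*(b) If $t>\hat t$, the loss of $\psi_t$ against any best response is bounded away from zero.*

*(c) If $t>\hat t$, then every test $\varphi$ and every best response $q'$ to it satisfy $\mathcal L(\varphi,q')\ge W+\varepsilon^{1+t}$.*

*Thus, when $\hat t<\infty$, the optimal loss under commitment is $W+\varepsilon^{1+\hat t+o(1)}$.*

*Proof Sketch.* Above the critical p-value, Lemma 4.1(a) makes every disguise unprofitable, while a normal user is audited with probability at most $\varepsilon^{t-o(1)}$. Below it, some disguise escapes along the paths in $E$. Any test that deters this disguise must refuse to accept on a constant fraction of those paths, and each refusal costs at least a constant times $\varepsilon$. A change of measure gives (c). The full proof is in Appendix C. ∎

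### 4.2 Loss in Equilibrium

Without commitment, the defender looks for disguises only if they occur often enough. The required frequency is the critical p-value times the price of a sample.

**Theorem 4.2.** *Every equilibrium $(\varphi,\sigma)$ satisfies the following.*

*(a) If $\hat t<\infty$, then $w=\varepsilon^{1+\hat t+o(1)}$. If $\hat t=\infty$, then $w$ is eventually smaller than every power of $\varepsilon$.*

*(b) $\mathcal L(\varphi,\sigma)=(H^*+o(1))\,\varepsilon L$.*

*(c) If $c$ is regular and $\varepsilon$ is small, then $\delta w/2\le\mathcal L(\varphi,\sigma)-W(q_\varepsilon)\le2w$.*

*Proof of (a).* Let $0<t<\hat t$, and suppose that $w\ge\varepsilon^{1+t}$ along a sequence $\varepsilon\to0$. Take $\tau$ from Lemma 4.1(a). Partition $Q\setminus U$ into a fixed number $J$ of Borel cells, within each of which $|\log(q/q')|\le\tau$ coordinatewise. Some cell has mass at least $w/J$ and therefore contains a best response $q$. Then
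$$\Lambda_k\ge (w/J)\,e^{S_k^q-\tau k}.$$
By Lemma 2.1, acceptance at time $k$ requires $S_k^q-\tau k\le tL+\sqrt L$. It also requires (1). Since $q\in A$, Lemma 4.1(a) gives $\mathrm{Pass}(\varphi,q)\to0$. This contradicts $\mathrm{Pass}(\varphi,q)\ge c(q)\ge\delta$.

Now let $t>\hat t$, and suppose that $w\le\varepsilon^{1+t}$ along a sequence. Take $q,k,\eta,E$ from Lemma 4.1(b). By Proposition 3.1, uniformly over $j\le k$,
$$\Lambda_j\le e^{S_j+o(L)}+we^{G_j}.$$
On $E$ this gives $\Lambda_j\le\varepsilon^{-1/2-o(1)}$ for all $j\le k$, and $\Lambda_k\le\varepsilon^{1+\eta-o(1)}$. By Lemma 2.1, the test cannot alarm by time $k$ and cannot continue at time $k$. Hence $\mathrm{Pass}(\varphi,q)\to1$. This contradicts Lemma 3.1, since $c(q)<1$. ∎

Parts (b) and (c) are proved in Appendix C.

### 4.3 Characterizing When the SPRT Is Optimal

The failure of Wald's test for $q^*$ leaves open whether an SPRT aimed at another alternative could do the job. To decide this, consider $g$ with $\mathbb E_pg<0<\mathbb E_{q^*}g$. Let $\lambda_0,\lambda_1$ be the unique positive solutions of $\mathbb E_pe^{\lambda_0g}=1$ and $\mathbb E_{q^*}e^{-\lambda_1g}=1$, and set
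$$H(g)=\frac{\gamma}{\lambda_1|\mathbb E_pg|}+\frac1{\lambda_0\,\mathbb E_{q^*}g}.$$
Let $H_{\rm sprt}$ be the infimum of $H(g)$ over those $g$ that also satisfy $\mathbb E_qg\ge0$ for all $q\in A$. If there are none, as happens when $p$ lies in the convex hull of $A$, then $H_{\rm sprt}=\infty$.

**Theorem 4.3.** *The infimum of $\mathcal L(\varphi,q')/(\varepsilon L)$, over SPRTs $\varphi$ and best responses $q'$, converges to $H_{\rm sprt}$. Furthermore, $H_{\rm sprt}=H^*$ if $\hat t=\infty$, and $H_{\rm sprt}>H^*$ if $\hat t<\infty$.*

*Proof Sketch.* An SPRT with small loss must have nonnegative limiting drift on all of $A$. Its error probabilities force $a\gtrsim L/\lambda_1$ and $b\gtrsim L/\lambda_0$, which gives the sampling cost $H(g)$. Only positive multiples of $\log(q^*/p)$ attain $H^*$, and they violate the drift constraint when $\hat t<\infty$. The full proof is in Appendix C. ∎

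We can now answer the question of [19].

**Theorem 4.4.** *For all sufficiently small $\varepsilon$:*

*(a) Suppose that $m>0$ on $\bar A$ and $c$ is regular. Then in every equilibrium the attacker plays a single distribution $q_\varepsilon$, and the defender plays an SPRT of $p$ against $q_\varepsilon$.*

*(b) Suppose that $m(q)<0$ for some $q\in A$. Then in no equilibrium does the defender play an SPRT, and in every equilibrium the attacker randomizes.*

*Proof.* (a) By Proposition 3.1, $\sigma$ is the point mass at $q_\varepsilon$. Apply Lemma 2.1.

(b) Here $\hat t<\infty$, so we can fix $H\in(H^*,H_{\rm sprt})$. Suppose that $\varphi$ is an SPRT. Since $\sigma$ is carried by best responses, Theorem 4.3 gives $\mathcal L(\varphi,\sigma)\ge H\varepsilon L$. This contradicts Theorem 4.2(b). A point mass $\sigma$ would force an SPRT by Lemma 2.1. ∎

| | Equilibrium test | Disguise probability | Equilibrium loss | Loss of best SPRT |
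|---|---|---|---|---|
| $m>0$ on $\bar A$ | SPRT | $0$ | $W$ | $(1+o(1))W$ |
| $m<0$ somewhere on $A$ | not an SPRT | $\varepsilon^{1+\hat t+o(1)}$ | $W+\varepsilon^{1+\hat t+o(1)}$ | $(1+\Omega(1))W$ |

*Table 1: The two regimes for a sharp cost.*

The fourth assumption of [19] says that $m>0$ on all of $Q$, so it implies the drift condition in (a). Regularity serves only to reduce the attacker's support to one point. Without it, Proposition 3.1 still gives $\log\Lambda_k=S_k+o(1)k$, but we do not claim that the test is exactly an SPRT.

Theorem 4.4 omits the boundary case $\min_{\bar A}m=0$. Theorems 4.1–4.3 apply there with $\hat t=\infty$, and the following proposition partly resolves the form of the test.

**Proposition 4.1.** *Let $c$ be sharp, let $\min_{\bar A}m=0$, and put $Z=\{q\in\bar A:m(q)=0\}$. For small $\varepsilon$, Wald's test for $q^*$ forms an equilibrium with $q^*$ if $\min_Zc>1/2$, and does not if $\min_Zc<1/2$.*

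## 5 Numerical Study

We revisit an example from [19], with Bernoulli data, $p=0.5$, $Q=[0.6,0.9]$ and $c(q)=\beta|q-0.9|$. They use $\beta=3$. We vary $\beta$ and take $\gamma=1$.

The drift $m$ vanishes at $q\approx0.7325$, so the two regimes meet at $\beta\approx5.97$. Below this value, both infima are determined by the left endpoint $q^\circ$ of $\bar A$, and the best increment is $g(x)=x-q^\circ$. Table 2 evaluates the formulas of Section 4.

| $\beta$ | $q^\circ$ | $\hat t$ | $H_{\rm sprt}/H^*$ |
|---|---|---|---|
| 3 | 0.600 | 0.069 | 1.50 |
| 4 | 0.650 | 0.25 | 1.15 |
| 5 | 0.700 | 1.15 | 1.02 |
| 6 | 0.733 | $\infty$ | 1 |

*Table 2: The critical exponent and the price of using an SPRT.*

At $\beta=3$, an attacker facing Wald's test can play $q=0.72$, pay $0.54$, and pass with probability tending to one. The best SPRT prevents this by using asymptotically 50% more samples. The audited SPRT with $t<\hat t$ prevents it with a vanishing expected number of extra samples.

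## A Notation Table

| Symbol | Usage |
|---|---|
| $p,\ q^*$ | normal distribution of the data, cheapest attack |
| $\varepsilon,\ L$ | price of a sample, $\log(1/\varepsilon)$ |
| $S_k^q,\ \Lambda_k,\ G_k$ | log-likelihood ratio, mixture likelihood ratio, goodness-of-fit statistic |
| $m(\nu)$ | drift of $S_k=S_k^{q^*}$ under $\nu$ |
| $A$ | attacks that cost less than one |
| $U,\ \delta,\ w$ | ball around $q^*$, lower bound on the cost outside it, probability of attacking outside it |
| $W(q)$ | loss of Wald's test for $q$ |
| $\chi,\ \psi_t$ | auxiliary test with $n_\varepsilon$ samples, audited SPRT |
| $\hat t$ | exponent of the critical p-value |

## B Omitted Proofs in Sections 2 and 3

We use three standard facts.

**(F1)** Let $Y_k$ be a random walk with steps bounded by $B$ and mean step at least $\mu>0$. For $y>0$, Hoeffding's inequality gives
$$P(Y_k\le-y)\le\mathbf 1[k\ge y/B]\,e^{-k\mu^2/(2B^2)}.$$
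The sum of these bounds over $k$, with any fixed polynomial weight, tends to zero as $y\to\infty$.

**(F2)** Let $\mathrm{kl}$ be binary relative entropy. If $\mathbb E_\nu N<\infty$ and $F$ is the event of accepting, or of alarming, then Wald's inequality [17] states that
$$\mathrm{kl}\big(P_\nu(F),P_{\nu'}(F)\big)\le\mathbb E_\nu N\cdot D(\nu\|\nu').$$
Also $\mathrm{kl}(x,y)\ge x\log(1/y)-\log2$, and $\mathrm{kl}(x,y)\ge(x-y)^2/(2x)$ when $x>y$.

**(F3)** If a test continues only while $|S_k^{q'}|=O(L)$, then $\mathbb E_qN=O(L^2)$, uniformly over $q,q'\in Q$. Indeed, the steps are bounded and their variance is bounded below. By the Berry–Esseen theorem, each block of $CL^2$ steps leaves the interval with probability at least $1/2$ when $C$ is large.

**Proof of Proposition 2.1.** Represent a test by the probabilities $\mathrm{acc}(x)$, $\mathrm{al}(x)$ and $\mathrm{cont}(x)$ that, when fed the finite string $x$, it reads all of $x$ and then takes the corresponding action. These arrays form a compact convex set in the product topology. Writing $q(x)$ for the product probability,
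$$\mathrm{Pass}=\sum_x\mathrm{acc}(x)q(x),\qquad\mathrm{FP}=\sum_x\mathrm{al}(x)p(x),\qquad\mathbb E_qN=\sum_x\mathrm{cont}(x)q(x).$$
Give distributions on $Q$ the weak topology. Each of the four terms of $\mathcal L(\varphi,\sigma)$ is a sum of nonnegative continuous functions, so it is jointly lower semicontinuous.

If tests are restricted to $n$ samples, both payoffs are continuous and affine in each strategy. An equilibrium $(\varphi_n,\sigma_n)$ then exists by [9]. Pass to a subsequence converging to $(\varphi,\sigma)$.

Every test $\psi$ with bounded sample size satisfies $\limsup\mathcal L(\varphi_n,\sigma_n)\le\mathcal L(\psi,\sigma)$. Truncating a test of finite loss at a late time increases its loss by an arbitrarily small amount. Hence
$$\limsup\mathcal L(\varphi_n,\sigma_n)\le\inf_\psi\mathcal L(\psi,\sigma)\le\mathcal L(\varphi,\sigma)\le\liminf\mathcal L(\varphi_n,\sigma_n).$$
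So $\varphi$ is optimal against $\sigma$. Since the sum converges, lower semicontinuity forces each of the four terms to converge to its value at $(\varphi,\sigma)$. For every $q$, therefore,
$$u(\varphi,q)\le\liminf u(\varphi_n,q)\le\lim\int u(\varphi_n,\cdot)\,d\sigma_n=\int u(\varphi,\cdot)\,d\sigma.$$
Thus $\sigma$ is carried by best responses. ∎

**Proof of Lemma 2.1.** Comparison with $\chi$ gives the bound on the loss.

The quantity $\mathcal L/(1+\gamma)$ is a Bayes risk, and the posterior probability of an attack is $\pi=\Lambda_k/(\gamma+\Lambda_k)$. Every history has positive probability under $p$, so $\varphi$ must act optimally at each history it reaches. The remaining risk is $\pi$ for accepting and $1-\pi$ for alarming. For the best way of continuing, it lies between $\varepsilon$ and $\varepsilon(1+n_\varepsilon)$, the upper bound coming from $\chi$.

So accepting requires $\pi\le\varepsilon(1+n_\varepsilon)$, alarming requires $1-\pi\le\varepsilon(1+n_\varepsilon)$, and continuing requires $\min(\pi,1-\pi)\ge\varepsilon$. These give the three conditions.

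For a point mass we recall the argument of [1, 18]. The optimal continuation risk is a concave function $h(\pi)$ with $\varepsilon\le h\le\varepsilon(1+n_\varepsilon)$. Hence $h(\pi)-\pi$ has exactly one zero, which is near $0$, and $h(\pi)-(1-\pi)$ has exactly one zero, which is near $1$. The prior lies strictly between them, so every optimal test is an SPRT. ∎

**Proof of Lemma 3.2.** Let $\rho>0$ be the smallest coordinate of any member of $F$. For a string $x$ of length $k$ and $i\le2$, the $i$-th derivative of $\nu\mapsto\nu(x)$ along a unit direction is at most $(k/\rho)^i\nu(x)$ in absolute value. Group the series $\sum_x\mathrm{acc}(x)\nu(x)$ by length. Flatness and the Weierstrass test justify termwise differentiation and give the first claim.

For the second claim, choose $0<\tau<\min_Fm$. Both kinds of test accept only when (1) holds, and $S_k-\tau k$ has uniformly positive drift on $F$. Apply (F1). ∎

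## C Omitted Proofs in Section 4

**Proof of Theorem 4.1.** (a) We first bound the loss. Let $N_1$ be the stopping time of Wald's test. Since $m(p)<0$, Lemma 2.1 and Hoeffding's inequality give $P_p(N_1>CL)\le\varepsilon^t$ for a large constant $C$. Summing (2) over $k\le CL$ gives $P_p(\text{audit})\le\varepsilon^{t-o(1)}$.

Under $p$, an audit adds at most $\gamma\varepsilon(1+n_\varepsilon)$ to the loss. Under $q^*$, it replaces a loss of $1$ by at most $\varepsilon(1+n_\varepsilon)$. This proves the bound. In particular, $\psi_t$ accepts with positive probability, so $u(\psi_t,q^*)>0$.

It remains to compare $q^*$ with each $q\ne q^*$.

- If $q\notin A$, then $u(\psi_t,q)\le0$.
- Let $q\in A\setminus U$. Acceptance at time $k$ without an audit implies $S_k\le-L+\sqrt L$ and $S_k^q\le G_k<tL$. By Lemma 4.1(a), $\mathrm{Pass}(\psi_t,q)\le\varepsilon+o(1)<\delta$ uniformly in $q$. Hence $u(\psi_t,q)<0$.
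- Let $q\in U$. The test accepts only if Wald's test does, and at most $n_\varepsilon$ steps later. On this event $N_1=\Omega(L)$, so $n_\varepsilon=O(N_1)$ and $\psi_t$ is flat on $U$. Lemma 3.2 and sharpness give $u(\psi_t,q)<u(\psi_t,q^*)$.

(b) Take $q$ and $E$ from Lemma 4.1(b). On $E$, Wald's test accepts by Lemma 2.1, and there is no audit. By Lemma 3.1, every best response passes with probability at least $1-c(q)-o(1)$.

(c) We may assume that $\mathcal L(\varphi,q')\le W+\varepsilon=O(\varepsilon L)$. Then $\mathrm{Pass}(\varphi,q')=O(\varepsilon L)$ and $\mathbb E_{q'}N=O(L)$. By Lemma 3.1 and (F2),
$$c_1^2\|q'-q^*\|^2\le\big(\mathrm{Pass}(\varphi,q')-\mathrm{Pass}(\varphi,q^*)\big)^2\le2\,\mathrm{Pass}(\varphi,q')\,\mathbb E_{q'}N\;D(q'\|q^*).$$
The right side is $O(\varepsilon L^2)\|q'-q^*\|^2$. Hence $q'=q^*$.

Take $q,k,\eta,E$ from Lemma 4.1(b), and define two disjoint events:

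- $F_1$: the test alarms at a time $j\le k$ with $S_j\le L/2$ and $S_j^q\le(t-\eta)L$.
- $F_2$: the test continues at time $k$ with $S_k\le-(1+\eta)L$ and $S_k^q\le(t-\eta)L$.

If $E$ occurs and the test does not accept by time $k$, then one of them occurs. Lemma 3.1 gives $P_q(F_1\cup F_2)\ge1-c(q)-o(1)$. Changing measure,
$$P_p(F_1\cup F_2)\ge(1-c(q)-o(1))\,\varepsilon^{t-\eta}.$$

Modify $\varphi$ so that it runs $\chi$ instead of alarming on $F_1$, and accepts instead of continuing on $F_2$. A history of length $j$ is $e^{S_j}$ times as likely under $q^*$ as under $p$. Measure the remaining loss per unit of $P_p$-probability. On $F_1$ it falls from $\gamma$ to at most $(\gamma+\varepsilon^{-1/2})\varepsilon(1+n_\varepsilon)=o(1)$. On $F_2$ it falls from at least $\gamma\varepsilon$ to at most $\varepsilon^{1+\eta}$.

The total saving is at least $\frac12\gamma\varepsilon P_p(F_1\cup F_2)\ge\varepsilon^{1+t}$. The modified test still has loss at least $W$ against $q^*$, which proves the claim. ∎

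The next two proofs use the following estimate.

**Lemma C.1.** *Let $\mathbb E_pg<0<\mathbb E_{q^*}g$ and $\eta>0$. Let $\psi$ be an SPRT with increment $g$ and thresholds $a=(1+\eta)L/\lambda_1$ and $b=L/\lambda_0$. If $q\to q^*$ as $\varepsilon\to0$, then $\mathcal L(\psi,q)\le(1+\eta+o(1))H(g)\,\varepsilon L$.*

*Proof.* The process $e^{\lambda_0T_k}$ is a martingale under $p$, so $\mathrm{FP}\le\varepsilon$. Put $\lambda=\lambda_1/(1+\eta)$. By strict convexity, $\mathbb E_{q^*}e^{-\lambda g}<1$. Hence $e^{-\lambda T_k}$ is a supermartingale under every $q$ near $q^*$, and $\mathrm{Pass}(\psi,q)\le\varepsilon$. Wald's identity gives $\mathbb E_pN\le(a+O(1))/|\mathbb E_pg|$ and $\mathbb E_qN\le(b+O(1))/\mathbb E_qg$. ∎

**Proof of Theorem 4.2(b) and (c).** (b) Both $\mathrm{FP}(\varphi)$ and $\mathrm{Pass}(\varphi,q^*)$ are $O(\varepsilon L)$. By (F2),
$$\mathbb E_pN\ge(1-o(1))L/D(p\|q^*).$$
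Best responses $q\in U$ tend to $q^*$ and pass with probability $o(1)$. For them, (F2) gives $\mathbb E_qN\ge(1-o(1))L/D(q^*\|p)$. Since $\sigma(U)\to1$, the lower bound follows.

For the upper bound, let the defender deviate to the test of Lemma C.1 with $g=\log(q^*/p)$. Here $\lambda_0=\lambda_1=1$ and $H(g)=H^*$. By Proposition 3.1, the lemma applies to all best responses in $U$. By (F3) and part (a), disguises add at most $w(1+O(\varepsilon L^2))=o(\varepsilon)$. Finally, let $\eta\to0$.

(c) For any test $\psi$ of finite loss,
$$\mathcal L(\psi,\sigma)=\mathcal L(\psi,q_\varepsilon)+\int_{Q\setminus U}\Big[\mathrm{Pass}(\psi,q)-\mathrm{Pass}(\psi,q_\varepsilon)+\varepsilon\big(\mathbb E_qN-\mathbb E_{q_\varepsilon}N\big)\Big]d\sigma.$$
If $\psi$ is Wald's test for $q_\varepsilon$, the integrand is at most $2$ by (F3). This gives the upper bound.

Now take $\psi=\varphi$. Both $q_\varepsilon$ and $\sigma$-almost every $q$ are best responses, so the difference of pass probabilities equals $c(q)-c(q_\varepsilon)\ge\delta-o(1)$. Also $\varepsilon\mathbb E_{q_\varepsilon}N\le\mathcal L(\varphi,\sigma)/(1-w)=o(1)$. The integrand is thus at least $\delta/2$, and $\mathcal L(\varphi,q_\varepsilon)\ge W(q_\varepsilon)$. ∎

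**Proof of Theorem 4.3.** *Upper bound.* Take a feasible $g$ and add a small positive constant to it, which changes $H(g)$ arbitrarily little. Its drift on $A$ is then bounded away from zero. By (F1), the test of Lemma C.1 has $\mathrm{Pass}=o(1)$ uniformly on $A$. Best responses exist, since the stopping time has uniformly geometric tails and $\mathrm{Pass}$ is therefore continuous. They tend to $q^*$ by Lemma 3.1. Apply Lemma C.1 and let $\eta\to0$.

*Lower bound.* It suffices to consider a sequence of SPRTs $(g_\varepsilon,a,b)$ and best responses $q'$ with loss $O(\varepsilon L)$. By Lemma 3.1 and the definition of the loss:

- $q'\to q^*$;
- $\mathrm{FP}$ and the pass probabilities of $q'$ and $q^*$ are $O(\varepsilon L)$;
- $\mathbb E_pN$ and $\mathbb E_{q'}N$ are $O(L)$;
- each $q\in Q$ passes with probability at most $c(q)+o(1)$.

Rescale so that $\max|g_\varepsilon|=1$, and pass to a subsequence with $g_\varepsilon\to g\ne0$.

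*Step 1: the thresholds have order $L$.* Suppose that $\mathbb E_pg>0$. With probability bounded below, the data begin with a long fixed run of a symbol maximizing $g$, and by (F1) the walk then stays positive forever. This contradicts $\mathrm{FP}\to0$. Thus $\mathbb E_pg\le0$, and symmetrically $\mathbb E_{q^*}g\ge0$. By (A2), $g$ takes both signs.

A run of $O(b+1)$ maximizing symbols triggers an alarm, so $\mathrm{FP}\ge e^{-O(b+1)}$ and $b=\Omega(L)$. Symmetrically, $a=\Omega(L)$. With probability $1-o(1)$, the test accepts under $p$ and alarms under $q'$. Steps have size at most one, so the bounds on the expected sample sizes give $a,b=O(L)$.

*Step 2: $g$ is feasible.* If $\mathbb E_qg<0$ for some $q\in A$, then $b\to\infty$ and (F1) make $q$ pass with probability $1-o(1)$. This is impossible, so $\mathbb E_qg\ge0$ on $A$.

For each fixed $C$, Kolmogorov's inequality gives $\max_{j\le CL}|T_j-j\,\mathbb E_pg|=o(L)$ in $P_p$-probability. If $\mathbb E_pg=0$, this forces $N/L\to\infty$ in probability, a contradiction. Hence $\mathbb E_pg<0$. The same argument under $q'$ gives $\mathbb E_{q^*}g>0$. These estimates also give
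$$\mathbb E_pN\ge(1-o(1))\frac{a}{|\mathbb E_pg|},\qquad\mathbb E_{q'}N\ge(1-o(1))\frac{b}{\mathbb E_{q^*}g}.$$

*Step 3: the size of the thresholds.* Define the distributions $\nu_0=pe^{\lambda_0g}$ and $\nu_1=q^*e^{-\lambda_1g}$. Strict convexity of the moment generating functions gives $\mathbb E_{\nu_0}g>0>\mathbb E_{\nu_1}g$. Under $\nu_0$, the test therefore alarms within $O(L)$ steps with probability $1-o(1)$. On this event, the likelihood ratio of $p$ to $\nu_0$ is
$$\exp\Big(-\lambda_0\sum_{i\le N}g(X_i)\Big)\ge e^{-\lambda_0b-o(L)}.$$
Since $\mathrm{FP}=O(\varepsilon L)$, we get $b\ge(1-o(1))L/\lambda_0$. Using $\nu_1$ and $q^*$ in the same way gives $a\ge(1-o(1))L/\lambda_1$. With Step 2, the loss is at least $(H(g)-o(1))\varepsilon L$, and $H(g)\ge H_{\rm sprt}$.

*Comparison with $H^*$.* The definitions of $\nu_0$ and $\nu_1$ give
$$H(g)=\frac{\gamma}{D(p\|q^*)-D(p\|\nu_1)}+\frac1{D(q^*\|p)-D(q^*\|\nu_0)}\ge H^*.$$
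If $\hat t=\infty$, then $\log(q^*/p)$ is feasible and attains $H^*$. Conversely, suppose that $H(g)\to H^*$ along a sequence of feasible $g$. Then $\nu_0\to q^*$, so $\lambda_0g=\log(\nu_0/p)\to\log(q^*/p)$. Feasibility gives $m\ge0$ on $A$, that is, $\hat t=\infty$. ∎

**Proof of Proposition 4.1.** Wald's test is optimal against $q^*$, so only the attacker's condition is in question. By Lemma 2.1, $S_N=-L+O(\log L)$ on acceptance and $S_N=L+O(\log L)$ on an alarm. Wald's identity $\mathbb E_qS_N=m(q)\,\mathbb E_qN$ then gives $\mathrm{Pass}\le\frac12+o(1)$ uniformly on $\bar A$, and $\mathrm{Pass}=\frac12+o(1)$ on $Z$.

If $\min_Zc<\frac12$, some point of $Z$ has utility bounded away from zero, while $q^*$ has utility $o(1)$. So $q^*$ is not a best response.

If $\min_Zc>\frac12$, compactness gives $\eta>0$ with $c\ge\frac12+\eta$ on $\bar A\cap\{m\le\eta\}$. These attacks have negative utility. The remaining disguises in $\bar A$ pass with probability $o(1)$ by (F1), so they also have negative utility. Attacks outside $A$ have utility at most zero. On $U$, Lemma 3.2 and sharpness show that $q^*$ is best, and its utility is nonnegative. Hence $q^*$ is a best response. ∎
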